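# Lipschitz Föllmer Maps via Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned Föllmer flow of Ding, Jiao, Lu, Yang and Yuan carries a Gaussian measure $N(\mu,\Sigma)$ to a target in unit time. We ask whether the choice of $\Sigma$ can decide if the time-one map is Lipschitz, and we show that it can. For finite Gaussian mixtures with covariances in general position, we give a necessary and sufficient algebraic condition. Apart from a borderline case, the logarithm of the Lipschitz constant on a ball of radius $R$ is bounded, of exact order $R^{2/3}$, or of exact order $R^2$. The map can be bi-Lipschitz although the one-sided Lipschitz constant of the velocity is infinite at every positive time. For a mixture of two Gaussians, some preconditioner gives a Lipschitz map exactly when the means coincide or the covariances are comparable. When the means coincide, extrapolating the two covariances gives a dimension-free bound.

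**Key words.** Föllmer flow, preconditioning, Lipschitz transport, Gaussian mixture, sliding motion

**AMS subject classifications.** 49Q22, 60J60, 34A36

## 1. Introduction

A map that pushes a Gaussian measure forward to a target turns sampling into function evaluation. If the map is Lipschitz, it also transfers Gaussian concentration and functional inequalities to the target [3, 13]. Lipschitz continuity is likewise the reason given in [6] for replacing the Föllmer flow by a one-step neural sampler.

The standard proof that a flow map is Lipschitz bounds
$$\int_0^1\sup_x\lambda_{\max}\big(\nabla V(t,x)\big)\,dt, \tag{1.1}$$
where $V$ is the velocity field, and then applies Grönwall's inequality. This works for Gaussian mixtures with a common covariance. With unequal covariances, different components may dominate in different directions, and $\nabla V$ is then unbounded along the interfaces between them.

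Ding et al. [6] start the flow from a general Gaussian measure and call its covariance $\Sigma$ the preconditioner. They use it to improve a Monte Carlo estimate of the velocity, and they recommend matching it to the spread of the target. We ask what it does to the exact flow: *can preconditioning turn a non-Lipschitz Föllmer map into a Lipschitz one, and if so, for which Gaussian mixtures and which $\Sigma$?*

### Contributions

- We characterize the Lipschitz Föllmer maps among all finite Gaussian mixtures with covariances in general position. Outside a borderline case, we also find the order of growth of the logarithm of the Jacobian (Theorem 3.1).
- For two covariances, we show that the preconditioner should extrapolate them, and that interpolating them gives the worst possible growth (Corollary 4.1).
- We determine which mixtures of two Gaussians admit a Lipschitz Föllmer map, and we give a dimension-free bound when the means coincide (Theorems 4.3 and 4.4).
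- We show that Example 10 of [6] has a non-Lipschitz map for every isotropic preconditioner, and a bi-Lipschitz map for explicit anisotropic ones. We also give a centered three-component mixture that no preconditioner repairs.

### Related work

The Föllmer map is the heat flow map of Kim and Milman [12], up to a change of time. Mikulincer and Shenfeld [13] and Dai et al. [5] proved Lipschitz bounds that cover mixtures with a common covariance. Neeman [14], Fathi, Mikulincer and Shenfeld [7], Brigati and Pedrotti [2], and Stéphanovitch [16] treated bounded, Lipschitz or Hölder perturbations of the potential, under various convexity assumptions. The results of [2] include all finite Gaussian mixtures on the line. Iske and Schönlieb [11] used score regularity to study bi-Lipschitz flows. As Chewi, Eichinger and Pooladian [4] observe, the known Lipschitz estimates for the heat flow map rest on a bound of the form (1.1). Our main examples have (1.1) infinite.

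Vacher, Chehab and Korba [17] pointed out that unequal covariances can make the score non-Lipschitz. Sarkar [15] describes the interfaces between modes as Burgers shocks, and motion inside shocks is reviewed in [1]. We borrow the distinction between crossing and sliding from Filippov [8], and the view of the mixture weights as replicator dynamics from [10]. To our knowledge, the criterion below, the exponent $2/3$, and the repair by preconditioning are new.

### Organization

Section 2 describes the flow of a mixture. Section 3 states the main theorem, and Section 4 applies it to the choice of preconditioner. Appendix A contains the basic identities, Appendix B proves the main theorem, and Appendix C proves the results of Section 4.

### 1.1. Notations

Let $d\ge2$. We write $\gamma^{\mu,\Sigma}$ for the Gaussian measure with mean $\mu$ and covariance $\Sigma\succ0$, and $\varphi$ for the standard Gaussian density. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. Two symmetric matrices are *comparable* if their difference is semidefinite. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the dimension, the mixture and the initial Gaussian measure. They do not depend on time or on the trajectory.

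### 1.2. Preliminaries

We group the components of the target by covariance:
$$\nu=\sum_{k=1}^n\sum_{j=1}^{m_k}\theta_{kj}\,\gamma^{\mu_{kj},\Sigma_k},\qquad \theta_{kj}>0,$$
where $\Sigma_1,\dots,\Sigma_n$ are distinct. Given the initial measure $\gamma^{\mu,\Sigma}$, the whitened parameters are
$$\tilde\mu_{kj}=\Sigma^{-1/2}(\mu_{kj}-\mu),\qquad \tilde\Sigma_k=\Sigma^{-1/2}\Sigma_k\Sigma^{-1/2}.$$
For $t\in[0,1]$ and $\omega\in\mathbb S^{d-1}$, set
$$S_k=\mathrm I_d+t^2(\tilde\Sigma_k-\mathrm I_d),\qquad H_k=(\tilde\Sigma_k-\mathrm I_d)S_k^{-1},$$
$$h_k=H_k\omega,\qquad q_k=\langle H_k\omega,\omega\rangle,\qquad \psi_k(\omega)=\max_j\langle\tilde\mu_{kj},\omega\rangle .$$
The set $J(t,\omega)=\arg\max_k q_k(t,\omega)$ lists the groups with the heaviest tail in direction $\omega$ at time $t$.

**Definition 1.1 (Walls).** For $k\ne l$, the *wall* $\mathcal W_{kl}$ is the compact set of all $(t,\omega)$ with $k,l\in J(t,\omega)$. A point of it is *simple* if $J(t,\omega)=\{k,l\}$. Put
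$$\alpha_{kl}=\langle h_k-h_l,h_k\rangle,\qquad \beta_{kl}=\langle h_k-h_l,h_l\rangle .$$
A point of $\mathcal W_{kl}$ is *crossing*, *grazing* or *sliding* according as $\alpha_{kl}\beta_{kl}$ is positive, zero or negative.

We will use the identities
$$\alpha_{kl}-\beta_{kl}=|h_k-h_l|^2,\qquad \alpha_{kl}+\beta_{kl}=|h_k|^2-|h_l|^2,\qquad \alpha_{lk}=-\beta_{kl}.$$

**Definition 1.2 (Ordered means).** The means are *ordered* if, for all $k\neq l$,
$$\alpha_{kl}(0,\omega)\,\big(\psi_k(\omega)-\psi_l(\omega)\big)\ge0\quad\text{whenever }(0,\omega)\in\mathcal W_{kl}.$$

**Condition 1.3 (General position).**

- (a) Each difference $\Sigma_k-\Sigma_l$, $k\neq l$, is invertible.
- (b) For each $\omega$, the vectors $h_k(0,\omega)$, $k\in J(0,\omega)$, are affinely independent.
- (c) In each wall, the simple points with $t>0$ are dense.

**Remark 1.4.** The condition does not restrict the weights or the means. For $n=2$ it reduces to (a). For any $n$ and any given $\Sigma$, it holds for Lebesgue almost all $(\Sigma_1,\dots,\Sigma_n)$. See Lemma A.2.

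## 2. Preconditioned Föllmer flow of a mixture

**Definition 2.1 (Preconditioned Föllmer flow, [6]).** Let $p_t$ be the density of $tY+(1-t)\mu+\sqrt{1-t^2}\,\Sigma^{1/2}Z$, where $Y\sim\nu$ and $Z$ is an independent standard Gaussian vector. The flow solves
$$\dot X_t=V(t,X_t),\qquad V(t,x)=\frac{x-\mu+\Sigma\nabla\ln p_t(x)}{t}.$$

The substitution $x\mapsto\Sigma^{-1/2}(x-\mu)$ turns this into the flow from the standard Gaussian measure to the whitened mixture. From now on $p_t$, $V$ and $X_t$ refer to the whitened flow, with $X_0(z)=z$. We write
$$T=X_1,\qquad L(R)=\sup_{|z|\le R}\|\nabla T(z)\|.$$
The original map is Lipschitz, or bi-Lipschitz, exactly when $T$ is.

At time $t$ the components are $\gamma^{t\tilde\mu_{kj},S_k}$. Hence $p_t(x)/\varphi(x)=\sum_k e^{f_k(t,tx)}$, where
$$f_k(t,y)=\tfrac12\langle H_ky,y\rangle+\chi_k(t,y),\qquad \chi_k=\ln\sum_j\exp\big(\langle S_k^{-1}\tilde\mu_{kj},y\rangle+c_{kj}(t)\big), \tag{2.1}$$
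$$c_{kj}(t)=\ln\theta_{kj}-\tfrac12\ln\det S_k-\tfrac{t^2}2\langle S_k^{-1}\tilde\mu_{kj},\tilde\mu_{kj}\rangle .$$
Let $w_k=e^{f_k}/\sum_ie^{f_i}$ and $v_k=\nabla_yf_k$, both evaluated at $y=tx$. Then $V=\sum_kw_kv_k$. Differentiating gives the usual Hessian formula for mixtures (compare [2, Proposition 2.5]):
$$\nabla V=t\sum_kw_k\nabla_y^2f_k+t\sum_{k<l}w_kw_l\,(v_k-v_l)(v_k-v_l)^\top . \tag{2.2}$$
Along the trajectory starting at $z$, define
$$\mathcal A(z)=\int_0^1t\sum_{k<l}w_kw_l\,|v_k-v_l|^2\,dt .$$

**Proposition 2.2 (Well-posedness).** For every mixture and every preconditioner, $T$ is a diffeomorphism that pushes the standard Gaussian measure to the whitened mixture, and $T^{-1}$ is Lipschitz. Moreover, $1+|X_t(z)|\asymp1+|z|$, and
$$\mathcal A(z)/d-C\le\ln\|\nabla T(z)\|\le\mathcal A(z)+C,\qquad \mathcal A(z)\le C(1+|z|^2).$$

## 3. Lipschitz analysis

The following is our main theorem. Its proof is in Appendix B.

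**Theorem 3.1.** Suppose Condition 1.3 holds. Then $T$ is Lipschitz if and only if every wall point is crossing and the means are ordered. More precisely, as $R\to\infty$:

1. If every wall point is crossing and the means are ordered, then $T$ is bi-Lipschitz.
2. If every wall point is crossing and the means are not ordered, then $\ln L(R)\asymp R^{2/3}$.
3. If some wall point is sliding, then $\ln L(R)\asymp R^2$.
4. If some wall point is grazing, then $L(R)\to\infty$.

The weights $\theta_{kj}$ and the initial mean $\mu$ do not affect which case occurs.

**Remark 3.2 (Interpretation).** Far from the origin, a particle governed by group $k$ moves approximately by $\dot x=tH_kx$. Along this motion, $\langle(H_k-H_l)x,x\rangle$ has derivative $-2t|x|^2\beta_{kl}$. Along the motion of group $l$, the derivative is $-2t|x|^2\alpha_{kl}$.

When the signs agree, a particle at distance $R$ passes through the wall in time of order $R^{-2}$. This compensates for a velocity gradient of order $R^2$. When the signs differ, some particles stay on the wall for a time of order one. The means compete with this mechanism at times $t\asymp R^{-1/3}$, which produces the exponent $2/3$.

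**Remark 3.3 (Large balls).** On the centered ball of Gaussian measure $1-\varepsilon$, the Lipschitz constant is $\varepsilon^{-\Theta(1)}$ in case 3. In case 2 it is only $\exp\big(\Theta(\ln^{1/3}(1/\varepsilon))\big)$.

## 4. Choice of preconditioner

The proofs for this section are in Appendix C.

### 4.1. Two covariances

Let $n=2$, with any number of components in each group. In the original coordinates, put
$$\mathcal N=\{\xi:\langle(\Sigma_1-\Sigma_2)\xi,\xi\rangle=0\},\qquad \Psi(\xi)=\max_j\langle\mu_{1j},\xi\rangle-\max_j\langle\mu_{2j},\xi\rangle .$$

**Corollary 4.1.** Suppose $\Sigma_1-\Sigma_2$ is invertible and indefinite, and let $\Sigma=(1-s)\Sigma_1+s\Sigma_2\succ0$.

1. If $0<s<1$, then $\ln L(R)\asymp R^2$. The same holds for every positive multiple of $\Sigma$.
2. If $s\in\{0,1\}$, then $T$ is not Lipschitz.
3. If $s\notin[0,1]$, then $T$ is bi-Lipschitz when $s\Psi\ge0$ on $\mathcal N$, and $\ln L(R)\asymp R^{2/3}$ otherwise.

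In all cases, $\sup_x\lambda_{\max}(\nabla V(t,x))=\infty$ for every $t\in(0,1]$.

**Remark 4.2.** Values of $s$ slightly outside $[0,1]$ always give $\Sigma\succ0$. For $s>1$, the sign condition holds, for instance, when the means of the second group lie in the convex hull of those of the first. If all means coincide, matching $\Sigma$ to the covariance of $\nu$ falls under case 1.

### 4.2. Two Gaussians

The next two results do not need Condition 1.3.

**Theorem 4.3.** Let $\nu=\theta_1\gamma^{\mu_1,\Sigma_1}+\theta_2\gamma^{\mu_2,\Sigma_2}$. Some preconditioner makes $T$ Lipschitz if and only if $\mu_1=\mu_2$ or the covariances are comparable. Otherwise, every preconditioner has $\ln L(R)\ge cR^{2/3}$ for large $R$.

**Theorem 4.4 (Dimension-free bound).** Let $\nu=\theta_1\gamma^{\mu,\Sigma_1}+\theta_2\gamma^{\mu,\Sigma_2}$. Start the flow from $\gamma^{\mu,\Sigma}$, where
$$\Sigma=\Sigma_2+\eta(\Sigma_2-\Sigma_1)\succ0,\qquad\eta>0 .$$
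If $\kappa^{-1}\Sigma\preceq\Sigma_1\preceq\kappa\Sigma$, then
$$\operatorname{Lip}(T)\le\sqrt\kappa\,\exp\Big(\frac\kappa\eta\,(4+10\ln\kappa)\,B\Big),\qquad B=1+\Big|\ln\frac{\theta_1}{\theta_2}\Big|+\mathrm{KL}\big(\gamma^{\mu,\Sigma}\,\|\,\gamma^{\mu,\Sigma_1}\big).$$

### 4.3. A four-mode benchmark

Write $\Sigma(\varrho)=\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix}$. Example 10 of [6] has covariance $\Sigma(0.9)$ at the means $(0,6)$ and $(6,0)$, and covariance $\Sigma(-0.9)$ at the means $(0,0)$ and $(6,6)$. Here $\mathcal N$ is the union of the coordinate axes, and
$$\Psi(\xi)=6\max(\xi_1,\xi_2)-6\max(0,\xi_1+\xi_2)$$
vanishes on $\mathcal N$. Corollary 4.1 therefore gives the following.

| Preconditioner | Föllmer map |
|---|---|
| $\sigma^2\mathrm I_2$, or $\Sigma(\varrho)$ with $\lvert\varrho\rvert<0.9$ | $\ln L(R)\asymp R^2$ |
| $\Sigma(\pm0.9)$ | not Lipschitz |
| $\Sigma(\varrho)$ with $0.9<\lvert\varrho\rvert<1$ | bi-Lipschitz |

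In particular, contrary to a remark in [6], this example is not covered by the Lipschitz theory there. Our statements concern the tails and do not conflict with the reported experiments.

### 4.4. Three Gaussians

With three components, a common mean no longer guarantees a good preconditioner.

**Proposition 4.5.** Let $\xi_1,\xi_2,\xi_3\in\mathbb R^2$ be unit vectors with sum zero. Let $\nu$ be a mixture of three centered Gaussians with $\Sigma_k^{-1}=\mathrm I_2+4\xi_k\xi_k^\top$. Then $\ln L(R)\asymp R^2$ for every preconditioner.

## 5. Conclusions

For Gaussian mixtures, Lipschitz continuity of the Föllmer map depends on whether trajectories cross the interfaces between components. The preconditioner can change this, so it affects the regularity of the exact map as well as the accuracy of its simulation.

We have not determined the growth rate when there are grazing points but no sliding points. Mixtures that violate Condition 1.3 are classified only to the extent of Theorems 4.3 and 4.4. Dimension-free bounds for more than two components also remain open.

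## Appendix A. Derivation and well-posedness

### A.1. Proof of Proposition 2.2

The first and second $y$-derivatives of $\chi_k$ are bounded. Hence $V=\sum_k w_kv_k$ is smooth on $[0,1]\times\mathbb R^d$ and satisfies $|V|\le C(1+|x|)$. The flow therefore consists of diffeomorphisms, and Grönwall's inequality in both time directions gives $1+|X_t|\asymp1+|z|$. The bound on $\mathcal A$ follows. Since $\partial_tp_t+\nabla\cdot(p_tV)=0$, the product $p_t(X_t)\det\nabla X_t$ is constant in time, which is the push-forward property.

The first term in (2.2) is bounded. The second is positive semidefinite, and its trace is the integrand of $\mathcal A$. The equation $\frac d{dt}\nabla X_t=\nabla V\,\nabla X_t$ thus gives $\|(\nabla T)^{-1}\|\le C$ and $\ln\|\nabla T\|\le\mathcal A+C$. Liouville's formula gives $d\ln\|\nabla T\|\ge\ln\det\nabla T\ge\mathcal A-C$. ∎

### A.2. Evolution of the weights

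A dot denotes the derivative along a trajectory. The weights satisfy the replicator equation $\dot w_k=w_k(\dot f_k-\sum_iw_i\dot f_i)$. Put
$$y=tX_t,\qquad\rho=|y|,\qquad\omega=X_t/|X_t|,\qquad u=t^2\rho^2 .$$
For $R=|z|$ sufficiently large, Proposition 2.2 gives
$$\rho\asymp tR,\qquad u\asymp t^4R^2,\qquad|\dot\omega|\le C. \tag{A.1}$$
By (2.1),
$$f_k=\tfrac12\rho^2q_k+O(1+\rho),\qquad v_k=\rho h_k+O(1). \tag{A.2}$$

**Lemma A.1.** Along every trajectory,
$$t\dot f_k=\langle y,v_k\rangle-t^2\langle v_k,v_k-V\rangle-t^2\Delta_yf_k. \tag{A.3}$$
Consequently, with $g_k=\langle h_k,h_k-\sum_iw_ih_i\rangle$ and $X_t\ne0$,
$$t\dot f_k=2f_k-\rho\,\psi_k(\omega)-u\,g_k+O(1+\sqrt u). \tag{A.4}$$

*Proof.* Let $r_k$ be the density of the $k$th whitened group with respect to the standard Gaussian measure. Mehler's formula gives $e^{f_k(t,y)}=\mathbb E\,r_k(y+\sqrt{1-t^2}Z)$, so $\partial_tf_k=-t(\Delta_yf_k+|v_k|^2)$. Together with $\dot y=y/t+tV$, this proves (A.3).

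Let $\pi_j$ be the terms of the sum defining $\chi_k$, normalized to add up to one. Then
$$\langle y,\nabla_y\chi_k\rangle=\chi_k+\sum_j\pi_j(\ln\pi_j-c_{kj})=\chi_k+O(1).$$
Since $S_k^{-1}=\mathrm I_d+O(t^2)$, we also have $\chi_k=\rho\psi_k(\omega)+O(1+t^2\rho)$. Therefore
$$\langle y,v_k\rangle=2f_k-\chi_k+O(1)=2f_k-\rho\psi_k(\omega)+O(1+t^2\rho).$$
By (A.2), $t^2\langle v_k,v_k-V\rangle=ug_k+O(1+t^2\rho)$. Finally, $\Delta_yf_k=O(1)$ and $t^2\rho\le\sqrt u$. ∎

### A.3. Geometry of the walls

We have
$$H_k-H_l=S_l^{-1}(\tilde\Sigma_k-\tilde\Sigma_l)S_k^{-1}, \tag{A.5}$$
so Condition 1.3(a) implies $h_k\ne h_l$ everywhere. Where $q_k=q_l$, the spherical gradient of $q_k-q_l$ is $2(h_k-h_l)$.

**Lemma A.2.** The assertions of Remark 1.4 hold.

*Proof.* Under (a), the implicit function theorem shows that each simple point with $t=0$ is a limit of simple points with $t>0$. For $n=2$ all wall points are simple, so (b) and (c) follow.

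For general $n$, (a) holds almost everywhere. For a set $J$ of at least two indices and $k\in J$, let $F_J=(q_i-q_k)_{i\in J\setminus\{k\}}$. The derivative of $H_i$ with respect to $\tilde\Sigma_i$ in the direction $\mathrm I_d$ is $S_i^{-2}\succ0$. Thus $F_J$ is a submersion in the covariances.

The parametric transversality theorem [9] says that if $0$ is a regular value of a smooth map $F(p,x)$, then it is a regular value of $F(p,\cdot)$ for almost every $p$. So for almost all covariances, $0$ is a regular value of every $F_J$ on each of
$$\{0\}\times\mathbb S^{d-1},\qquad(0,1)\times\mathbb S^{d-1},\qquad\{1\}\times\mathbb S^{d-1}.$$
On the first manifold this gives (b). At a point of $\mathcal W_{kl}$, take $J=J(t,\omega)$. Since $F_J$ is locally open, there are arbitrarily close points of the same manifold with $q_k=q_l>q_i$ for all other $i$. This gives (c). ∎

Define $\Gamma_{kl}=2\max_iq_i-q_k-q_l$. This function is nonnegative and Lipschitz, and it vanishes exactly on $\mathcal W_{kl}$.

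**Lemma A.3.** Suppose Condition 1.3(b) holds, and let $W=\{\omega:(0,\omega)\in\mathcal W_{kl}\}$. Then the simple points are dense in $W$. If $P$ is a Lipschitz function on the sphere with $P\le0$ on $W$, then $P\le C\,\Gamma_{kl}(0,\cdot)$ for some $C$.

*Proof.* Near $\omega_0\in W$, the functions $s_i=q_i-q_k$, $i\in J(0,\omega_0)\setminus\{k\}$, are part of a smooth chart, by (b). In this chart $W=\{s_l=0,\ s_i\le0\text{ for all }i\}$, which proves density. Also $\Gamma_{kl}\ge\max(|s_l|,\max_is_i)$. Hence $P\le C\operatorname{dist}(\cdot,W)\le C\Gamma_{kl}$ near $\omega_0$. Finitely many such neighborhoods cover $W$, and outside them $\Gamma_{kl}(0,\cdot)$ has a positive lower bound. ∎

## Appendix B. Growth of the Jacobian

### B.1. Upper bounds

We construct a bounded function whose increase along a trajectory controls $\mathcal A$.

**Lemma B.1.** If every wall point is crossing, then $\mathcal A(z)\le C(1+|z|^{2/3})$. If, in addition, Condition 1.3(b) holds and the means are ordered, then $\mathcal A$ is bounded.

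*Proof.* We may assume that $R=|z|$ is large.

*Step 1: the Lyapunov function.* For $K>0$, set
$$a_k=e^{-K|h_k|^2},\qquad\Phi=\sum_kw_ka_k\in(0,1],\qquad b_{kl}=a_l\beta_{kl}-a_k\alpha_{kl}=b_{lk}.$$
At a wall point we may exchange $k$ and $l$ so that $\alpha_{kl}\ge\beta_{kl}>0$. Then
$$b_{kl}=a_l\big(\beta_{kl}-e^{-K(\alpha_{kl}+\beta_{kl})}\alpha_{kl}\big).$$
By compactness, we can fix $K$ so large that $b_{kl}>0$ on $\mathcal W_{kl}$ for every pair. By compactness again,
$$b_{kl}\ge c-C\Gamma_{kl}\quad\text{on }[0,1]\times\mathbb S^{d-1}. \tag{B.1}$$

Write $\operatorname{Cov}_w(a,g)=\sum_{k<l}w_kw_l(a_k-a_l)(g_k-g_l)$ for the covariance under the weights $w$. We have $\sum_kw_kg_k=\sum_kw_k|h_k|^2-|\sum_kw_kh_k|^2\ge0$ and $g_k=\sum_{l\ne k}w_l\alpha_{kl}$. Hence
$$-\operatorname{Cov}_w(a,g)\ge-\sum_kw_ka_kg_k=\sum_{k<l}w_kw_l\,b_{kl}. \tag{B.2}$$

*Step 2: a differential inequality.* Consider times at which $u\ge1$, so that also $\rho\ge1$. Put $\Lambda_{kl}=-\ln(w_kw_l)$. Then $\Lambda_{kl}\ge2\max_if_i-f_k-f_l$. With (A.2), this gives $|f_k-f_l|\le\Lambda_{kl}$ and $\rho^2\Gamma_{kl}\le C(\rho+\Lambda_{kl})$. In particular,
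$$\rho\Gamma_{kl}\le C(1+\Lambda_{kl}),\qquad u\Gamma_{kl}\le C(\sqrt u+\Lambda_{kl}). \tag{B.3}$$
By (A.1), $\dot a_k=O(1)$, so $\dot\Phi=\operatorname{Cov}_w(a,\dot f)+O(1)$. Let $P_{kl}=(a_k-a_l)(\psi_k-\psi_l)$. Inserting (A.4) and using (B.1)–(B.3), we obtain
$$t\dot\Phi\ge\sum_{k<l}w_kw_l\Big[cu-\rho P_{kl}-C\sqrt u-C\Lambda_{kl}\Big]-Ct. \tag{B.4}$$

*Step 3: the means.* Let $M$ be a large constant. In general $\rho P_{kl}\le C\rho$, and we set $t_*=MR^{-1/3}$. By (A.1), $\rho/u\le CM^{-3}$ for $t\ge t_*$.

Suppose instead that (b) holds and the means are ordered. On $\mathcal W_{kl}$, the sign of $a_k-a_l$ is opposite to that of $\alpha_{kl}$. So $P_{kl}\le0$ on the part of the wall with $t=0$. Lemma A.3 and Lipschitz continuity in $t$ give $P_{kl}\le C(\Gamma_{kl}+t)$ everywhere. By (B.3),
$$\rho P_{kl}\le C(\sqrt u+\Lambda_{kl}).$$
In this case we set $t_*=MR^{-1/2}$.

In both cases $u\ge M^4/C$ on $[t_*,1]$. For $M$ large, (B.4) therefore gives
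$$t\dot\Phi\ge\sum_{k<l}w_kw_l\Big[\frac c2u-C\Lambda_{kl}\Big]-Ct\qquad\text{on }[t_*,1].$$

*Step 4: integration.* We use $C\Lambda_{kl}\le cu/4+C^2\Lambda_{kl}^2/(cu)$ and $w_kw_l\Lambda_{kl}^2=\Lambda_{kl}^2e^{-\Lambda_{kl}}\le1$. They give
$$\frac ut\sum_{k<l}w_kw_l\le\frac4c\,\dot\Phi+\frac C{tu}+C\qquad\text{on }[t_*,1].$$
The right side has a bounded integral, since $0<\Phi\le1$ and $\int_{t_*}^1\frac{dt}{tu}\le C/(t_*^4R^2)\le C$.

By (A.2), the integrand of $\mathcal A$ is at most $C+C\frac ut\sum_{k<l}w_kw_l$. On $[0,t_*]$ we use $u/t\le Ct^3R^2$. Altogether, $\mathcal A\le C(1+t_*^4R^2)$, and the two choices of $t_*$ give the two claims. ∎

### B.2. Lower bounds

**Lemma B.2.** Let $(t_0,\omega_0)$ be a simple point of $\mathcal W_{kl}$ with $h_k\ne h_l$. Let $\alpha>\beta$ be the values of $\alpha_{kl},\beta_{kl}$ there, and let $\delta=\psi_k(\omega_0)-\psi_l(\omega_0)$.

1. If $t_0>0$ and $\beta<0<\alpha$, then $\ln L(R)\ge cR^2$ for large $R$.
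2. If $t_0=0$ and $\beta<-\lambda\delta<\alpha$ for some $\lambda>0$, then $\ln L(R)\ge cR^{2/3}$ for large $R$.
3. If $t_0>0$ and $\beta\ge0$, then $\sup_z\mathcal A(z)\ge\frac14\ln\frac{\alpha+\beta}{2\beta}$, read as $+\infty$ when $\beta=0$.
4. If $t_0>0$, then $\sup_x\lambda_{\max}(\nabla V(t_0,x))=\infty$.

*Proof.* *Step 1: a trajectory through the interface.* Let $r\to\infty$. If $t_0>0$, put $t_r=t_0$ and $\lambda=0$. In case 2, put $t_r=(\lambda r)^{-1/3}$. Write $\ell=f_k-f_l$.

Since $t_rr\to\infty$, (A.2) shows that $(t_rr)^{-2}\ell(t_r,t_rr\omega)$ converges uniformly to $\frac12(q_k-q_l)(t_0,\omega)$. The limit vanishes at $\omega_0$ and has a nonzero spherical gradient there. By the intermediate value theorem, there are $\omega_r\to\omega_0$ with $\ell(t_r,t_rr\omega_r)=0$. Take the trajectory with $X_{t_r}=r\omega_r$. Its starting point $z_r$ satisfies $|z_r|\le Cr$.

*Step 2: the local equation.* Fix a small $\varepsilon>0$ and consider $t\in[(1-\varepsilon)t_r,t_r]$. There $|X_t-r\omega_r|\le C\varepsilon r$. Hence, uniformly on this interval,
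$$(t,\omega)=(t_0,\omega_0)+O(\varepsilon)+o(1),\qquad u\asymp t_r^4r^2\to\infty,\qquad\frac\rho u=\lambda+O(\varepsilon)+o(1).$$
Because the point is simple, (A.2) gives $w_i=o(1)$ for $i\ne k,l$. Consequently
$$g_k-g_l=\Big\langle h_k-h_l,\ h_k+h_l-\sum_iw_ih_i\Big\rangle=w_l\alpha+w_k\beta+O(\varepsilon)+o(1).$$
For any fixed $M$, at times when $|\ell|\le M$, (A.4) becomes
$$-\frac{t\dot\ell}u=N(\ell)+O(\varepsilon)+o(1),\qquad N(\ell)=\lambda\delta+\frac{\alpha+\beta e^\ell}{1+e^\ell}. \tag{B.5}$$
At those times, for small $\varepsilon$ and large $r$, we also have
$$t\,w_kw_l|v_k-v_l|^2\ge\frac{\alpha-\beta}2\,\frac{e^\ell}{(1+e^\ell)^2}\,\frac ut. \tag{B.6}$$
Taking $t=t_r$ in (B.6) and using (2.2) proves claim 4.

*Step 3: claims 1 and 2.* Here we can choose $M$ with $N(M)<0<N(-M)$. For small $\varepsilon$ and large $r$, (B.5) gives $\dot\ell>0$ when $\ell=M$, and $\dot\ell<0$ when $\ell=-M$. Thus $\ell$ cannot enter $(-M,M)$ as time increases. Since $\ell=0$ at $t_r$, we have $|\ell|<M$ on the whole interval.

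Integrating (B.6) gives $\mathcal A(z_r)\ge c\,t_r^4r^2$. This is of order $r^2$ in case 1 and $r^{2/3}$ in case 2. Take $r=R/C$ and apply Proposition 2.2.

*Step 4: claim 3.* Now $N>0$. Fix any $M>0$. For small $\varepsilon$ and large $r$,
$$\tfrac12N(\ell)\le-t\dot\ell/u\le2N(\ell)\quad\text{whenever }0\le\ell\le M.$$
The time interval has fixed length and $u\to\infty$. So, as $t$ decreases from $t_r$, the function $\ell$ increases from $0$ to $M$ within the interval. Changing variables in (B.6),
$$\mathcal A(z_r)\ge\frac14\int_0^M\frac{(\alpha-\beta)e^\ell\,d\ell}{(1+e^\ell)(\alpha+\beta e^\ell)}=\frac14\Big[\ln\frac{1+e^\ell}{\alpha+\beta e^\ell}\Big]_0^M .$$
Let $M\to\infty$. ∎

### Proof of Theorem 3.1

Case 1 and the upper bound in case 2 follow from Lemma B.1 and Proposition 2.2.

For the lower bound in case 2, there is a wall point with $t=0$ and $\alpha\delta<0$. By Lemma A.3 we may take it to be simple. Since $\alpha$ and $\beta$ have the same sign, $\lambda=-(\alpha+\beta)/(2\delta)$ is positive, and Lemma B.2(2) applies.

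In case 3, Condition 1.3(c) provides a simple sliding point with $t>0$. Lemma B.2(1) gives the lower bound, and Proposition 2.2 gives the upper bound.

For case 4, suppose $T$ is Lipschitz. Then $\mathcal A$ is bounded and no wall point is sliding. At a simple point with $t>0$, exchange $k$ and $l$ if necessary so that $\beta\ge0$. Lemma B.2(3) gives $\alpha\le C\beta$, with $C$ independent of the point. Hence
$$\alpha_{kl}\beta_{kl}\ge c\,(\alpha_{kl}-\beta_{kl})^2=c\,|h_k-h_l|^4 .$$
This inequality is symmetric in $k$ and $l$, and by Condition 1.3(c) it extends to the whole wall. Its right side is positive by Condition 1.3(a), so no point is grazing.

The four cases are exhaustive, and the equivalence follows. ∎

## Appendix C. Proofs for Section 4

### C.1. Preparations

*The criterion at $t=1$.* For $x\ne0$, let $\omega=\Sigma^{-1/2}x/|\Sigma^{-1/2}x|$ and $\zeta_k=\Sigma_k^{-1}x$. Since $H_k(1)=\mathrm I_d-\tilde\Sigma_k^{-1}$, we have $J(1,\omega)=\arg\min_k\langle\zeta_k,x\rangle$. On a wall, $h_k-h_l$ is orthogonal to $\omega$. So, up to a common positive factor,
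$$\alpha_{kl}=\langle\Sigma(\zeta_k-\zeta_l),\zeta_k\rangle,\qquad\beta_{kl}=\langle\Sigma(\zeta_k-\zeta_l),\zeta_l\rangle. \tag{C.1}$$

*The line through two covariances.* Let $\Sigma=(1-s)\Sigma_1+s\Sigma_2$ and $D=\tilde\Sigma_1-\tilde\Sigma_2$. Then $\tilde\Sigma_1=\mathrm I_d+sD$ and $\tilde\Sigma_2=\mathrm I_d+(s-1)D$. All the matrices involved commute, and
$$G:=H_1-H_2=DS_1^{-1}S_2^{-1},\qquad H_1=sS_2G,\qquad H_2=(s-1)S_1G. \tag{C.2}$$

### C.2. Proof of Corollary 4.1

The matrix $G$ is invertible and indefinite, so the wall has points at every time. By (C.2),
$$\alpha_{12}=s\langle S_2G\omega,G\omega\rangle,\qquad\beta_{12}=(s-1)\langle S_1G\omega,G\omega\rangle .$$
Thus all wall points are sliding for $0<s<1$, grazing for $s\in\{0,1\}$, and crossing otherwise.

Put $\xi=\Sigma^{-1/2}\omega$. Then $(0,\omega)$ lies on the wall exactly when $\xi\in\mathcal N$, and $\psi_1(\omega)-\psi_2(\omega)=\Psi(\xi)$. In the crossing case, the means are therefore ordered exactly when $s\Psi\ge0$ on $\mathcal N$. Now apply Theorem 3.1.

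By (C.1), sliding at $t=1$ persists when $\Sigma$ is multiplied by a positive number. The last assertion is Lemma B.2(4). ∎

### C.3. Proof of Theorem 4.4

We may assume $\Sigma_1\ne\Sigma_2$. Use (C.2) with $s=1+\eta$, in a basis where $D$ is diagonal. The spectra of $S_1$ and $S_2$ lie in $[\kappa^{-1},\kappa]$, and $v_k=H_ky$. Since $H_k\preceq\frac{\kappa-1}{1+t^2(\kappa-1)}\mathrm I_d$, formula (2.2) gives
$$\|\nabla T(z)\|\le\sqrt\kappa\,e^{\mathcal A(z)}. \tag{C.3}$$

Each coordinate of $X_t$ solves a scalar linear equation whose coefficient lies between $0$ and the corresponding entry of $tH_1$. Also $\int_0^tt'H_1(t')\,dt'=\frac12\ln S_1(t)$. So the square of each coordinate stays within a factor $\kappa$ of its initial value. Put
$$E=\frac\eta\kappa\,t^2|Gy|^2,\qquad\tau=\frac\eta\kappa\,t^4|Dz|^2 .$$
Then
$$\kappa^{-5}\tau\le E\le\kappa^5\tau,\qquad\mathcal A=\frac\kappa\eta\int_0^1w_1w_2E\,\frac{dt}t .$$
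If $Dz=0$, then $\mathcal A=0$. Assume $Dz\neq0$, so that $dt/t=d\tau/(4\tau)$.

Let $\ell=f_1-f_2$ and $\phi(x)=\ln x+1/x-1\ge0$. By (2.1), (A.3) and $t^2G=S_2^{-1}-S_1^{-1}$,
$$t\dot\ell=2\ell-2\ln\frac{\theta_1}{\theta_2}+\operatorname{tr}\phi(S_1)-\operatorname{tr}\phi(S_2)-t^2\langle Gy,(w_2H_1+w_1H_2)y\rangle .$$
The function $\phi$ is monotone on either side of $1$, so
$$\operatorname{tr}\phi(S_1)\le\operatorname{tr}\phi(\tilde\Sigma_1)=2\,\mathrm{KL}(\gamma^{\mu,\Sigma}\,\|\,\gamma^{\mu,\Sigma_1}).$$
By (C.2), $t^2\langle Gy,(w_2H_1+w_1H_2)y\rangle\ge E$. With $m=|\ell|+B-1$, we get
$$t\dot\ell\le2m-E\le2\min(m,\,m^2/E)-E/2 .$$
Since $w_1w_2\le e^{-|\ell|}$, we have $w_1w_2m\le B$ and $w_1w_2m^2\le B^2$. Multiplying by $2w_1w_2$ and using $\dot w_1=w_1w_2\dot\ell$ gives
$$w_1w_2E\le-2t\dot w_1+4B\min(1,\,B/E). \tag{C.4}$$

The times with $\tau\le\kappa^{-5}B$ contribute at most $B/16$ to $\int w_1w_2E\,dt/t$, because $w_1w_2E\le\kappa^5\tau/4$. By (C.4), the remaining times contribute at most
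$$2+B\int_{\kappa^{-5}B}^\infty\min\Big(1,\frac{\kappa^5B}\tau\Big)\frac{d\tau}\tau=2+B(1+10\ln\kappa).$$
Thus $\mathcal A\le\frac\kappa\eta(4+10\ln\kappa)B$, and (C.3) completes the proof. ∎

### C.4. Proof of Theorem 4.3

If $\mu_1=\mu_2$, apply Theorem 4.4 with a small $\eta$. If $\Sigma_1=\Sigma_2$, there is only one group and $\mathcal A=0$.

Suppose the covariances are distinct and comparable, say $\Sigma_1\succeq\Sigma_2$. Choose $(\mu,\Sigma)=(\mu_1,\Sigma_1)$. Then $f_1$ is constant, $v_1=0$ and $H_2\preceq0$. With $\ell=f_2-f_1$, formula (2.1) gives
$$\langle y,v_2\rangle=\ell+\tfrac12\langle H_2y,y\rangle+O(1)\le\ell+C-c|v_2|^2 .$$
Also $\langle v_2,v_2-V\rangle=w_1|v_2|^2\ge0$. Hence (A.3) gives $t\dot\ell\le\ell+C-c|v_2|^2$. Multiplying by $tw_1w_2$, we obtain
$$c\,t\,w_1w_2|v_2|^2\le C-t^2\dot w_2 .$$
Integration by parts shows $\int_0^1t^2\dot w_2\,dt\ge-1$. So $\mathcal A$ is bounded and $T$ is Lipschitz.

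Finally, suppose $\mu_1\ne\mu_2$ and the covariances are not comparable. Fix any preconditioner. Then $D=\tilde\Sigma_1-\tilde\Sigma_2$ is indefinite.

The vectors $\xi$ with $\langle D\xi,\xi\rangle=0$ and $D\xi\ne0$ span $\mathbb R^d$. Indeed, they include all vectors $\xi_+\pm\xi_-+\xi_0$, where $\xi_\pm$ are eigenvectors with $\langle D\xi_\pm,\xi_\pm\rangle=\pm1$ and $\xi_0\in\ker D$. So there is a wall point $(0,\omega_0)$ with $h_1\ne h_2$ and $\delta=\langle\tilde\mu_1-\tilde\mu_2,\omega_0\rangle\ne0$.

Choose a nonzero $\sigma\in(\beta,\alpha)$. Replacing $\omega_0$ by $-\omega_0$ changes the sign of $\delta$ and preserves $\alpha$ and $\beta$. We may therefore assume that $\lambda=-\sigma/\delta$ is positive, and Lemma B.2(2) applies. ∎

### C.5. Proof of Proposition 4.5

Let $N_k=\langle\Sigma\xi_k,\xi_k\rangle$, and relabel so that $N_3$ is the smallest. Take $x=\xi_3$ in (C.1). The numbers $\langle\zeta_k,x\rangle$ are $2,2,5$, so we have a simple point of $\mathcal W_{12}$. Moreover,
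$$\zeta_1=-(3\xi_1+\xi_2),\qquad\zeta_2=-(\xi_1+3\xi_2),\qquad2\langle\Sigma\xi_1,\xi_2\rangle=N_3-N_1-N_2 .$$
Up to a common positive factor, $\alpha_{12}=4N_1-N_3>0$ and $\beta_{12}=N_3-4N_2<0$. Lemma B.2(1) and Proposition 2.2 give the claim. ∎
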